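\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\SR}{\mathcal{SROIQ}}
\newcommand{\SRM}{\mathcal{SROIQM}^{\in}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eqm}{=_{\mathsf m}}
\newcommand{\rin}{\mathsf{in}}
\newcommand{\has}{\mathsf{has}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\Full}{\mathsf{Full}}
\newcommand{\eps}{\mathrel{\varepsilon}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\zone}{\mathrm{zone}}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\New}{\mathsf{New}}
\newcommand{\Old}{\mathsf{Old}}
\newcommand{\Slot}{\mathsf{Slot}}
\newcommand{\cn}[1]{\mathit{#1}}

\begin{document}

\title{Reasoning for $\mathcal{SROIQ}$ extended with meta-modelling and a set membership role}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The logic $\mathcal{ALCQM}$ of Motz, Rohrer and Severi equates individuals with concepts and interprets both in a hierarchy of sets with finitely many levels. Its consistency problem is decidable, but it has no role for the membership relation. We add such a role, with its inverse and with qualified number restrictions, and we replace $\mathcal{ALCQ}$ by $\SR$. The new role can be used freely in the Tbox and the Abox. In the Rbox it may occur only on the left of inclusions into non-simple roles. We prove that consistency is decidable and Ackermann-complete. The same holds if the domain is required to be finite, or transitive, or both. In a transitive domain, extensionality constrains all sets, named or not. The lower bound already holds for $\mathcal{ALCQM}$ with the membership role and its inverse, whereas $\mathcal{ALCQM}$ and $\mathcal{SHIQM}$ themselves are ExpTime-complete.

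\keywords{Description Logic, Meta-modelling, Membership, Extensionality, Well-founded sets, Decidability}
\end{abstract}

\section{Introduction}

Two ontologies on geography may describe the same thing at different granularities, one as an individual $\cn{river}$ and the other as a concept $\cn{River}$. To integrate them, Motz, Rohrer and Severi \cite{MRS14} introduced the axiom $\cn{river}\eqm\cn{River}$, which says that the individual \emph{is} the set of all rivers. Their main theorem is that a tableau algorithm decides consistency in $\mathcal{ALCQM}$, the extension of $\mathcal{ALCQ}$ with an \emph{Mbox} of such axioms.

The only sets that this algorithm has to consider are those named in the Mbox. The situation changes if we add a role $\rin$ that denotes membership, together with its inverse $\has$. The next two examples show inferences about sets that have no name.

\begin{example}\label{ex:found}
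The axiom $\cn{Basin}\sqsubseteq\exists\has.\cn{Basin}$ forces $\cn{Basin}$ to be empty, since a basin would start an infinite descending chain of sets.
\end{example}

\begin{example}\label{ex:ext}
Suppose that there are two rivers and two lakes, and that a survey is a set consisting of one river and one lake. Then no office can manage five surveys, because sets with the same members are equal.
\end{example}

In this paper we study the logic $\SRM$, which extends $\SR$, the logic underlying OWL~2~DL, with Mboxes and the membership role. We keep the semantics of \cite{MRS14}. Thus a model may be infinite, and it has a finite number of levels that is not fixed in advance. The membership role is unrestricted in the Tbox and the Abox, while in the Rbox it may occur only on the left of inclusions into non-simple roles. We prove that \emph{consistency in $\SRM$ is decidable and Ackermann-complete} (Theorem~\ref{th:main}). We prove this also for finite models, and for transitive models, where every member of a set in the domain is in the domain.

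The main difficulty is extensionality in transitive models. As Example~\ref{ex:ext} suggests, it imposes non-linear constraints such as $|C|\le|A|\cdot|B|$ and $|C|\le 2^{|A|}$. These must hold at every level, and together with number restrictions in both directions. We build a model one element at a time and split the sets created at each step into two families. The first is a minimal family that meets the number restrictions, and we show that Presburger arithmetic suffices to describe it. The second only needs enough unused subsets, and counters without zero tests can keep a lower bound on their number. A separate argument reduces infinite models to finite ones.

\paragraph{Related Work.}
The decidability theorem of \cite{MRS14} was extended to $\mathcal{SHIQM}$ in \cite{MRS15}, and $\mathcal{ALCM}$ was proved ExpTime-complete in \cite{MRS16}. These logics are fragments of $\SRM$. Motik \cite{Motik} proves decidability of meta-modelling under two semantics that do not require well-foundedness. Zalewski and Hitzler \cite{ZH} show that extensional but non-well-founded meta-modelling often leaves complexity unchanged, and they discuss black-box reductions. A simple reduction of that kind gives the ExpTime bound for $\mathcal{ALCQM}$ conjectured in \cite{MRS14} (Proposition~\ref{pr:exp}).

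Kubincov\'a, K\v{l}uka and Homola \cite{KKH} add an instantiation role to $\SR$ under an intensional semantics. Giordano and Policriti \cite{GP} add a power-set constructor to $\mathcal{ALC}$ and use transitive domains, in a set theory with neither extensionality nor foundation. Both logics are decided by translation into ordinary Description Logics. Our encoding of Mbox axioms by nominals comes from these translations. To our knowledge, decidability was not known for a membership role with counting that is both extensional and well-founded.

Charatonik and Witkowski \cite{CW} show that finite satisfiability of two-variable logic with counting and a linear order is equivalent to reachability in vector addition systems. This covers an acyclic role in finite models, and our lower bound adapts their matching of increments with decrements. Their theorem does not cover infinite models or extensionality, whose statement uses three variables. We also use the rounding method of Baranyai \cite{Bar}, in the form given by Brouwer and Schrijver \cite{BS}, and the idea of weak computation by counters \cite{Hack}.

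\paragraph{Organization of the paper.}
Section~\ref{sec:case} illustrates the new role, and Section~\ref{sec:logic} defines the logic and states the main theorem. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:correct} proves it correct. Section~\ref{sec:compl} determines the complexity. Section~\ref{sec:concl} lists open questions.

\section{Case Study on Geography}\label{sec:case}

In the ontology network of \cite{MRS14}, the meta-concept $\cn{HydrographicObject}$ has the instances $\cn{river}$ and $\cn{lake}$, which are themselves concepts. The membership role adds three possibilities.

First, an axiom can range over all instances of a meta-concept, including those that have not been named. The following says that every water body belongs to exactly one hydrographic category:
\[
\cn{WaterBody}\sqsubseteq{=}1\,\rin.\cn{HydrographicObject}.
\]
Second, information can travel through any number of levels. With
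\[
\cn{manages}\circ\has\sqsubseteq\cn{oversees},\qquad
\cn{oversees}\circ\has\sqsubseteq\cn{oversees},
\]
an office oversees everything below a category that it manages. Third, collections can be described by their contents. Example~\ref{ex:ext} is expressed by adding
\[
\begin{array}{c}
\cn{Survey}\sqsubseteq{=}1\,\has.\cn{River}\sqcap{=}1\,\has.\cn{Lake}\sqcap\forall\has.(\cn{River}\sqcup\cn{Lake}),\\[2pt]
({\le}2\,\has.\top)(\cn{river}),\qquad({\le}2\,\has.\top)(\cn{lake}),\\[2pt]
({\ge}5\,\cn{manages}.\cn{Survey})(\cn{environment}).
\end{array}
\]
The resulting ontology has no transitive model. Transitivity matters here, since otherwise two surveys could differ by a member outside the domain.

\section{$\SRM$}\label{sec:logic}

We use $\SR$ as defined in \cite{HKS}. It extends $\mathcal{ALCQ}$ with inverse roles, nominals $\{a\}$, the universal role, concepts $\exists S.\mathsf{Self}$ and an Rbox. The Rbox contains a regular set of inclusions $R_1\circ\dots\circ R_k\sqsubseteq R$, and assertions of reflexivity, irreflexivity and disjointness. The \emph{non-simple} roles form the least set that contains the right-hand sides of inclusions with $k\ge2$ and is closed under inverses and super-roles. Number restrictions, $\mathsf{Self}$, irreflexivity and disjointness are allowed only for simple roles.

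\begin{definition}[Ontology in $\SRM$]
We reserve a concept name $\Set$ and a role name $\rin$, and write $\has$ for $\rin^-$. An ontology consists of a $\SR$ ontology and a finite set of axioms $a\eqm A$, where $a$ is an individual and $A$ is a concept name. In the Rbox, $\rin$ and $\has$ may occur only on the left of inclusions whose right-hand side is non-simple.
\end{definition}

In particular $\rin$ and $\has$ are simple, so they may occur in number restrictions. For a non-empty set $S_0$ of atomic objects, which have no members, let $S_{n+1}=S_n\cup\mathcal P(S_n)$.

\begin{definition}[Model of an Ontology in $\SRM$]
An interpretation $\I$ with domain $\Delta$ is a model of $\Ont$ if
\begin{enumerate}
\item $\Delta\subseteq S_N$ for some $S_0$ and some $N\in\mathbb N$, the least such $N$ being the \emph{level} of $\I$;
\item $\I$ satisfies the $\SR$ axioms of $\Ont$;
\item $a^\I=A^\I$ for every axiom $a\eqm A$ of $\Ont$;
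\item $\Set^\I=\Delta\setminus S_0$ and $\rin^\I=\{(y,x)\in\Delta^2\mid y\in x\}$.
\end{enumerate}
The model is \emph{transitive} if $y\in x\in\Delta$ implies $y\in\Delta$. An ontology is \emph{consistent} if it has a model.
\end{definition}

The first three conditions are those of \cite{MRS14}, so consistency has its original meaning for ontologies in $\mathcal{ALCQM}$. By Ackermann we mean the complexity class $\mathbf F_\omega$ of \cite{Schmitz}. It is closed under primitive recursive reductions, and completeness refers to these reductions.

\begin{theorem}[Main Theorem]\label{th:main}
For ontologies in $\SRM$, the existence of each of the following is decidable and Ackermann-complete: a model, a transitive model, a finite model, and a finite transitive model. In all four cases, hardness holds for ontologies that use only the constructors of $\mathcal{ALCQ}$, the roles $\rin$ and $\has$, the number~$1$ and one Mbox axiom.
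\end{theorem}

\section{Checking Consistency of an Ontology in $\SRM$}\label{sec:alg}

A \emph{vector addition system with states} (VASS) is a non-deterministic finite automaton with counters over $\mathbb N$ that can be incremented and decremented, but not tested for zero. A run is \emph{accepting} if it goes from the initial state to the final state, with all counters zero at both ends. Our algorithm reduces consistency to the existence of such a run, in three steps. We use the following known results.

\begin{description}
\item[(R1)] The existence of an accepting run is in Ackermann \cite{LS} and is Ackermann-hard \cite{CO,Leroux}.
\item[(R2)] A Presburger formula defines a finite union of linear sets $v_0+\mathbb Nv_1+\dots+\mathbb Nv_k$, with vectors $v_i$ over $\mathbb N$ \cite{GS}. The conversion, by quantifier elimination, takes primitive recursive time.
\item[(R3)] Satisfiability of monadic second-order sentences over labelled trees of a given finite branching is decidable in primitive recursive time. A satisfiable sentence holds in a tree with finitely many non-isomorphic subtrees \cite{Rabin69,Rabin72}.
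\item[(R4)] Given a regular Rbox, let $\mathcal L(R)$ be the set of words obtained from the role $R$ by repeatedly replacing the right-hand side of an inclusion, or of its inverse, by the left-hand side. A finite automaton for $\mathcal L(R)$ can be computed in exponential time \cite{HKS,Kaz}.
\end{description}

\subsection{Step 1: From Ontologies to Specifications}

Fix a number $K\ge2$ and a finite set $T$ of \emph{types}, divided into \emph{atom types} and \emph{set types}. We write $[n]=\min(n,K)$, also for infinite $n$, and apply this to vectors componentwise. Let $W=\{0,\dots,K\}^T$.

A \emph{graph} is a countable set with a binary relation $\eps$ and a map $\tp$ into $T$. Its elements are called atoms or sets according to their types. If $y\eps x$, then $y$ is a \emph{member} of $x$, $x$ is a \emph{container} of $y$, and the two are \emph{neighbours}. The \emph{sort} of a neighbour of $x$ consists of its type and of whether it is a member or a container of $x$. A \emph{chain} of length $n$ is a sequence $x_0\eps\dots\eps x_n$. A graph is \emph{bounded} if the lengths of its chains have a finite bound.

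\begin{definition}[Membership Graph]
A membership graph is a bounded graph in which atoms have no members and distinct sets do not have the same members.
\end{definition}

The \emph{profile} of an element $x$ of a graph is $(\tp(x),[d],[u])\in T\times W\times W$, where $d(\sigma)$ and $u(\sigma)$ count the members and the containers of $x$ of type $\sigma$.

\begin{definition}[Specification]
A specification consists of $K$, $T$, a set $\Pi$ of profiles and, for each $J\subseteq T$, a Presburger formula $\Phi_J$ with one variable for each type outside $J$. A \emph{solution} is a membership graph with all profiles in $\Pi$ that has the following property. If $J$ is the set of types with infinitely many elements, then the numbers of elements of the other types satisfy $\Phi_J$.
\end{definition}

We normalize the input ontology $\Ont$ as follows.
\begin{enumerate}
\item Replace each $a\eqm A$ by $\{a\}\sqsubseteq\Set\sqcap\Full$ and $A\equiv\exists\rin.\{a\}$. The new name $\Full$ is meant for elements that have no members outside the domain.
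\item Express the Abox with nominals. Replace each nominal by a new concept name that is required to have exactly one element, and introduce a name for each subconcept. Every Tbox axiom that mentions a role now has the form $A\equiv\exists S.\mathsf{Self}$ or $A\sqsubseteq C$, where $C$ is $\forall R.B$, $\exists R.B$, ${\ge}n\,S.B$ or ${\le}n\,S.B$. Here $A$ and $B$ are possibly negated names and $S$ is simple. Replace $\exists\rin.\mathsf{Self}$ and $\exists\has.\mathsf{Self}$ by $\bot$.
\item For each of these axioms $A\sqsubseteq\forall R.B$ with $R$ non-simple, take new names for the states of an automaton for $\mathcal L(R)$. Replace the axiom by $A\sqsubseteq Q$ for initial $Q$, by $Q\sqsubseteq\forall R'.Q'$ for each transition $(Q,R',Q')$, and by $Q\sqsubseteq B$ for final $Q$. Then delete the inclusions with a non-simple right-hand side.
\item Except on the universal role, write $\exists R.B$ as ${\ge}1\,R.B$ and $\forall R.B$ as ${\le}0\,R.\neg B$.
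\end{enumerate}
The roles $\rin$ and $\has$ now occur only in number restrictions. Let $\Ont_\in$ consist of these axioms and $\Ont_b$ of all the others. The \emph{type} of an element is the set of concept names, among $\Set$, $\Full$ and those of the normalized ontology, that it satisfies.

\begin{lemma}\label{le:spectrum}
For each set $J$ of types one can compute, in primitive recursive time, a Presburger formula that holds of $(n_\tau)_{\tau\notin J}$ if and only if $\Ont_b$ has a countable first-order model with $n_\tau$ elements of each type $\tau\notin J$ and infinitely many of each type in $J$.
\end{lemma}

Such formulas are known to exist for all of two-variable logic with counting \cite{BKT}. The Appendix proves the case we need, with the time bound.

The specification $\Sigma(\Ont)$ has these types and one further atom type, called \emph{hidden}. The set types are those that contain $\Set$. The number $K\ge2$ exceeds every number in $\Ont_\in$. The formulas $\Phi_J$ come from Lemma~\ref{le:spectrum} and ignore the hidden type. All profiles of hidden type are in $\Pi$. Any other profile is in $\Pi$ if it satisfies $\Ont_\in$ when hidden neighbours are ignored, and it has no hidden members in case its type contains $\Full$. When we ask for a transitive model, we forbid all hidden members. When we ask for a finite model, we make $\Phi_J$ false for $J\ne\emptyset$.

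\subsection{Step 2: From Arbitrary Solutions to Finite Solutions}

Fix a specification and let $M=K|T|+1$. We look for a solution that consists of a finite part with trees attached. Each tree is attached by at most one edge, apart from its edges to a small set of shared elements.

\begin{definition}[Frame]
A frame consists of a set $J\subseteq T$ and a set $Z$ of at most $2M|T|(K+2)^{2|T|}$ \emph{hubs}. Each hub has a type, a \emph{zone} in $\{0,\dots,2|Z|\}$ and a set of \emph{open} sorts. A graph containing $Z$ is \emph{zoned} if all its elements have zones in this range and $y\eps x$ implies $\zone(y)\le\zone(x)$, with strict inequality when $x$ or $y$ is a hub.
\end{definition}

\begin{definition}[Pendant]
A pendant for a frame is a zoned graph that consists of $Z$, a set $G$ of \emph{nodes} and possibly one more element, the \emph{anchor}, such that:
\begin{description}
\item[(P1)] The graph $G$ is bounded and its types lie in $J$. If the direction of edges is ignored, $G$ is a rooted tree, possibly infinite, with at most $2K|T|$ children per node.
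\item[(P2)] The anchor has exactly one edge, which joins it to the root. Every neighbour of a hub is a node whose sort is open for that hub.
\item[(P3)] All nodes have profiles in $\Pi$. Atoms in $G$ have no members, every set in $G$ has a member in $G$, and distinct sets in $G$ do not have the same members.
\end{description}
A triple $(\tau,i,\alpha)$ is \emph{realizable} if some pendant has an anchor of type $\tau$ and zone $i$ whose neighbour has sort $\alpha$. The frame is \emph{viable} if every $\tau\in J$ is the type of the root of a pendant without an anchor.
\end{definition}

\begin{definition}[Trunk]
A trunk for a frame is a finite zoned membership graph $F\supseteq Z$ with a number $e_x(\alpha)\le K$ for each $x\in F$ and each sort $\alpha$, such that:
\begin{description}
\item[(T1)] If $e_x(\alpha)>0$, then $x\notin Z$ and $(\tp(x),\zone(x),\alpha)$ is realizable.
\item[(T2)] Each $x\in F$ has a profile in $\Pi$ once $e_x(\alpha)$ further neighbours of each sort $\alpha$ are counted. Each hub has at least $K$ neighbours in $F$ of each of its open sorts.
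\item[(T3)] If $\alpha$ is a sort of members, and either $e_x(\alpha)>0$ or $x$ is a hub for which $\alpha$ is open, then $x$ has at least two members in $F\setminus Z$.
\item[(T4)] The numbers of elements of $F$ of the types outside $J$ satisfy $\Phi_J$.
\end{description}
\end{definition}

The trunks for a frame are the finite solutions of a new specification with the same $K$. Its types record the old type, the zone, the numbers $e_x(\alpha)$ and, for a hub, its name. The zoning condition and (T1)--(T3) then depend only on profiles. Its formula $\Phi_\emptyset$ states (T4) and that each hub occurs exactly once. Step~2 outputs this specification for every viable frame.

\subsection{Step 3: From Finite Solutions to Runs}

Fix again a specification. A \emph{class} is a pair $c=(\tau,u)\in T\times W$. It describes the type of an element and the truncated numbers of its containers. The \emph{shape} of a collection of elements is the vector $s$ that gives the truncated number $s(c)$ of its elements in each class $c$. We write $s\oplus c$ for the shape after adding a new element of class $c$. Define $d_s\in W$ by $d_s(\sigma)=[\sum_u s(\sigma,u)]$. A shape $s$ is \emph{saturated for $\tau$} if $s(\sigma,u)>0$ implies $u(\tau)=K$.

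The VASS will process one element $y$ in each round and create the sets whose last processed member is $y$. After removing $y$, these sets are subsets of the collection $V$ of elements processed earlier. We divide $V$ into \emph{parts} $V_p$, indexed by $P=(T\times W)\times W\times W$. For $p=(c,w,g)$, the elements of $V_p$ have class $c$, the vector $w$ counts the containers recorded for them so far, and $g_p=g$ counts those to be recorded in this round. Let $n_p=|V_p|$.

\begin{definition}[Regular Family]
A \emph{family} is a set of subsets of $V$, each with one type. The \emph{$\tau$-degree} of $v\in V$ is the number of its subsets of type $\tau$ that contain $v$. The family is \emph{regular} if the truncated $\tau$-degree of $v$ is $g_p(\tau)$ for all $p$, $\tau$ and $v\in V_p$. It is \emph{minimal} if it is regular and no proper subfamily is regular. Its \emph{census} $m$ gives the number $m(\tau,s)$ of its subsets of each type $\tau$ and shape $s$.
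\end{definition}

We now define a condition $\Psi(n,m)$. It will hold for the census of every minimal family, and only for censuses of regular families. The \emph{size vector} of $x\subseteq V$ is $k=(|x\cap V_p|)_{p\in P}$. The number of subsets with size vector $k$ is
\[
\beta(k)=\prod_{p\in P}\binom{n_p}{k_p}.
\]
Let $L=K|T||P|$. Call $p$ \emph{large} if $n_p\ge2L+2$, and \emph{small} otherwise. We partition $\{0,\dots,n_p\}$ into intervals. For small $p$ these are the singletons. For large $p$ they are $\{i\}$ and $\{n_p-i\}$ for $0\le i\le L$, and $\{L+1,\dots,n_p-L-1\}$. A \emph{box} is a product $I=\prod_pI_p$ of such intervals. Since $L\ge K$, all size vectors in a box give the same shape.

A part $p$ is \emph{proper} for $I$ if $I_p$ is neither $\{0\}$ nor $\{n_p\}$. Let $b(I)$ be the largest $n_p$ with $p$ proper, or $1$ if no part is proper. The box is \emph{roomy} if at least two large parts are proper, or if some large part has $I_p\subseteq\{2,\dots,n_p-2\}$. A box that is not roomy contains just one vector.

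\begin{definition}[The Condition $\Psi$]
$\Psi(n,m)$ holds if there are natural numbers $m_{\tau,I}$, for all types $\tau$ and boxes $I$, such that:
\begin{description}
\item[(C1)] $m(\tau,s)$ is the sum of $m_{\tau,I}$ over the boxes $I$ of shape $s$.
\item[(C2)] $\sum_\tau m_{\tau,I}\le L\,b(I)$ if $I$ is roomy, and $\sum_\tau m_{\tau,I}\le\beta(k)$ if $I=\{k\}$ is not roomy.
\item[(C3)] For all $p$ and $\tau$ we have $\sum_Im_{\tau,I}\max I_p\ge g_p(\tau)\,n_p$. If $g_p(\tau)<K$, we also have $\sum_Im_{\tau,I}\min I_p\le g_p(\tau)\,n_p$.
\end{description}
\end{definition}

We show in Theorem~\ref{th:term} that $\Psi$ is Presburger definable. By (R2), a VASS can \emph{generate} the solutions of a Presburger formula: it chooses a linear set and acts on $v_0$ once and on each other $v_i$ any number of times.

Our VASS has counters $\New_c$, $\Old_{c,w}$, $\Old'_{c,w}$, $\Slot_s$, $\Slot'_s$ and $\mathsf{Sum}_\tau$. We think of their values as numbers of tokens. The finite control stores a class $c_0$ and a vector $w_0\in W$. There are two macros.
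\begin{description}
\item[$\mathsf{create}(\tau,s)$:] Require that $\tau$ is a set type. Move a token from $\Slot_s$ to $\Slot'_s$. Choose $u$ with $(\tau,d_{s\oplus c_0},u)\in\Pi$, increment $\New_{(\tau,u)}$, and set $w_0(\tau)$ to $[w_0(\tau)+1]$.
\item[$\mathsf{restore}$:] Move any number of tokens from primed counters to the corresponding unprimed counters.
\end{description}
A run consists of a start, any number of rounds, and an end.
\begin{description}
\item[Start.] Increment $\Slot_0$, where $0$ is the shape of the empty collection. Any number of times, choose $(\tau,0,u)\in\Pi$ with $\tau$ an atom type and increment $\New_{(\tau,u)}$. Do the same at most once with a set type.
\item[Round.] Perform the following instructions in order.
\begin{enumerate}
\item Choose $c_0$, decrement $\New_{c_0}$ and set $w_0$ to $0$.
\item Generate a solution $(n,m)$ of $\Psi$. For each unit of $n_{(c,w,g)}$, move a token from $\Old_{c,w}$ to $\Old'_{c,[w+g]}$. For each unit of $m(\tau,s)$, do $\mathsf{create}(\tau,s)$.
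\item Any number of times, do $\mathsf{create}(\tau,s)$ for some $\tau$ and some $s$ saturated for $\tau$.
\item Increment $\Old_{c_0,w_0}$ and do $\mathsf{restore}$.
\item Any number of times, choose $s$, decrement $\Slot_s$, increment $\Slot'_s$ and increment $\Slot'_{s\oplus c_0}$. After this loop, do $\mathsf{restore}$.
\end{enumerate}
\item[End.] Move any number of tokens from the counters $\Old_{(\tau,u),u}$ to the counters $\mathsf{Sum}_\tau$. Generate a solution of $\Phi_\emptyset$ and subtract it from $(\mathsf{Sum}_\tau)_\tau$. Remove any number of tokens from the counters $\Slot_s$.
\end{description}

The algorithm builds this VASS for each specification that Step~2 produces from $\Sigma(\Ont)$. It answers yes if one of them has an accepting run.

\section{Correctness of the Algorithm for $\SRM$}\label{sec:correct}

We first prove termination and then treat the three steps in order.

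\begin{theorem}[Termination]\label{th:term}
The VASSs of Section~\ref{sec:alg} can be constructed from $\Ont$ in primitive recursive time.
\end{theorem}

\begin{proof}
For Step~1 this follows from (R4) and Lemma~\ref{le:spectrum}.

For Step~2 we must decide whether there is a pendant with given data at its anchor or root. Label each node with its type, its zone, the direction of the edge to its parent and its edges to hubs. Two sets in $G$ with the same members have a common neighbour in $G$. Hence every condition on a pendant, other than boundedness, is a local condition on the labelled tree. Replace boundedness by the weaker condition that there is no infinite branch whose edges eventually all have the same direction. We obtain a monadic second-order sentence.

If this sentence is satisfiable, then by (R3) it holds in a tree with a finite number $r$ of non-isomorphic subtrees. A path away from the root with $r$ edges of the same direction would repeat a subtree, and so could be continued forever. There is therefore no such path. A chain is a simple path in the tree, so it splits into at most two paths away from the root, each with edges of one direction. Thus this tree is bounded. The sentence is satisfiable exactly when the pendant exists, and (R3) decides this.

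For Step~3, by (R2) it suffices to write $\Psi$ as a Presburger formula. Take a disjunction over the set of small parts and their sizes. Conditions (C1) and the roomy case of (C2) are then Presburger definable. A box $\{k\}$ that is not roomy has at most one large proper part $p$, and that part has $k_p\in\{1,n_p-1\}$. So $\beta(k)$ is a constant or a constant multiple of $n_p$.

In a sum in (C3), each endpoint is either a constant or has the form $n_p-i$ with $p$ large and $i\le L+1$. In the second case it is at least $n_p/2$. If the variables multiplied by such endpoints add up to more than $2K$, the sum exceeds $Kn_p$, which settles the inequality. Otherwise we enumerate the values of these variables, and the inequality becomes linear.
\qed\end{proof}

\subsection{Correctness of Step 1}

Given a membership graph, take $S_0$ to contain its atoms. Define $\mathsf{set}(x)=x$ for atoms and $\mathsf{set}(x)=\{\mathsf{set}(y)\mid y\eps x\}$ for sets. This is the Mostowski collapse, which is also used in \cite{MRS14}.

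\begin{lemma}\label{le:collapse}
The map $\mathsf{set}$ is injective, and $y\eps x$ if and only if $\mathsf{set}(y)\in\mathsf{set}(x)$. If all chains have length at most $N$, its image lies in $S_N$.
\end{lemma}

\begin{proof}
Let the \emph{rank} $\rk(x)$ be the greatest length of a chain ending in $x$. By induction on the rank, $\mathsf{set}(x)\in S_{\rk(x)}$. Also by induction, two sets with the same image have the same members, and so are equal. The equivalence follows from injectivity.
\qed\end{proof}

\begin{lemma}\label{le:step1}
The ontology $\Ont$ has a model of the required kind if and only if $\Sigma(\Ont)$ has a solution.
\end{lemma}

\begin{proof}
Take a model with domain $\Delta$. Give $\Full$ and the names of subconcepts their intended meanings. Interpret a state $Q$ of the automaton for $A\sqsubseteq\forall R.B$ as the set of elements reached from $A$ along a word that leads to $Q$. Then $\Ont_b$ and $\Ont_\in$ hold. Let $\eps$ be membership on $\Delta$. To each set that has a member outside $\Delta$, give one new hidden member of its own. Now distinct sets do not have the same members, and chains are bounded. A countable elementary substructure of the resulting structure is a solution. It is finite if $\Delta$ is finite, and it has no hidden elements if $\Delta$ is transitive.

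Conversely, take a solution. By Lemma~\ref{le:spectrum}, its non-hidden elements carry a model of $\Ont_b$ in which each has its given type. Interpret $\rin$ by $\eps$. Then $\Ont_\in$ holds too, since $K$ exceeds its numbers. Enlarge each non-simple role $R$ to the set of pairs joined by a path with a label in $\mathcal L(R)$. This satisfies the deleted inclusions, and the automaton axioms ensure that the original axioms $A\sqsubseteq\forall R.B$ hold. Elsewhere, the axioms present before item~3 of the normalization use non-simple roles only in existential restrictions and reflexivity assertions, which enlargement preserves.

Now transport the interpretation along $\mathsf{set}$, taking as domain the image of the non-hidden elements. By Lemma~\ref{le:collapse}, $\rin$ and $\Set$ have the required meanings. If $a\eqm A$, then $a$ denotes a set without hidden members whose members are the instances of $A$. So we have a model. It is transitive if there are no hidden members, and finite if the solution is finite.
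\qed\end{proof}

\subsection{Correctness of Step 2}

\begin{lemma}\label{le:glue}
If a viable frame has a trunk, then the specification has a solution.
\end{lemma}

\begin{proof}
Fix one pendant for each realizable triple, and one pendant without an anchor for each root type in $J$. To each element $x$ of the trunk $F$, attach $e_x(\alpha)$ copies of the pendant for $(\tp(x),\zone(x),\alpha)$, with $x$ as their anchor. Add countably infinitely many copies of each chosen pendant without an anchor. All copies share the hubs of $F$.

All profiles lie in $\Pi$ by (P2), (P3) and (T2). The types with infinitely many elements are exactly those in $J$, and $\Phi_J$ holds by (T4). Atoms have no members, by (P3) and (T3).

Two sets in $F$ differ in their members within $F$. Two sets in the same tree differ by (P3). Two sets in different trees differ because each has a member in its own tree. Finally, suppose that $x\in F$ has the same members as a set $x'$ in a tree. Then $x$ has a member in that tree, so by (T3) it has two members in $F\setminus Z$. But $x'$ has at most one such member, the anchor.

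It remains to bound the chains. Because of the zones, no chain visits a hub twice. A chain without hubs that passes from $F$ into a tree cannot return, because the tree is attached by a single directed edge. Such a chain therefore consists of at most three pieces: one in a tree, one in $F$ and one in a tree. We used copies of finitely many bounded trees, so the whole graph is bounded.
\qed\end{proof}

\begin{lemma}\label{le:cut}
If the specification has a solution, then some viable frame has a trunk.
\end{lemma}

\begin{proof}
Let $H$ be a solution and let $J$ be the set of types with infinitely many elements in $H$. The rank $\rk$ takes finitely many values on $H$.

\smallskip\noindent\emph{Links.}
For a finite $B\subseteq H$, a \emph{$B$-link} is an edge $y\eps x$ such that $x,y\notin B$ and $x$ has at least two members outside $B$. Its \emph{signature} is $(\tp(y),\rk(y),\tp(x),\rk(x))$. Let $\mathrm{Sig}(B)$ be the set of signatures carried by infinitely many pairwise disjoint $B$-links. This finite set can only shrink when $B$ grows. Choose $B$ so that it is minimal. For every signature outside $\mathrm{Sig}(B)$, take a maximal collection of pairwise disjoint $B$-links with that signature. It is finite, and we add the ends of its links to $B$. By minimality $\mathrm{Sig}(B)$ does not change, and now every $B$-link has its signature in $\mathrm{Sig}(B)$. We fix this $B$ and speak simply of links.

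\smallskip\noindent\emph{Clusters.}
Call $x\notin B$ a \emph{satellite} of $y$ if $y$ is its only member outside $B$. Each edge in $H\setminus B$ is either a link or an edge from an element to one of its satellites. The connected components of $H\setminus B$ under edges of the second form are called \emph{clusters}. An element has at most $2^{|B|}$ satellites, since these differ in their members. As $H$ is bounded, each cluster is a finite tree. It contains exactly one non-satellite, which has the least rank in the cluster.

Call $x\notin B$ \emph{generic} if
\begin{itemize}
\item $\tp(x)\in J$;
\item $x$ is an atom or has a member outside $B$;
\item whenever $x$ is a neighbour of sort $\alpha$ of some $b\in B$, the element $b$ has infinitely many neighbours of sort $\alpha$.
\end{itemize}
Each condition fails for only finitely many $x$. A cluster is generic if all its elements are. Only finitely many elements lie in non-generic clusters. Hence the signature of any link is also carried by a link with both ends in generic clusters.

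\smallskip\noindent\emph{The frame.}
The \emph{kind} of $b\in B$ records its type and, for each sort, whether the number of its neighbours of that sort is $0,\dots,K-1$, finite and at least $K$, or infinite. For each kind, list its elements by non-decreasing rank, and put the first $M$ and the last $M$ in $Z$ (all of them if there are fewer). A sort is open for a hub if the hub has infinitely many neighbours of that sort. Put
\[
\zone(x)=|\{z\in Z\mid\rk(z)<\rk(x)\}|+|\{z\in Z\mid\rk(z)\le\rk(x)\}|.
\]
Any edge from a smaller rank to a larger rank satisfies the zoning condition.

\smallskip\noindent\emph{Pendants.}
Let $x$ lie in a generic cluster. We claim that $\tp(x)$ is the root type of a pendant without an anchor. We also claim that $(\tp(a),\zone(a),\alpha)$ is realizable whenever $x$ is a neighbour of sort $\alpha$ of an element $a\notin Z$ outside the cluster of $x$. One construction proves both claims. In it, copies keep the type, rank and zone of their originals.

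Start with a copy of the cluster of $x$, rooted at the copy of $x$. For the second claim, add a copy of $a$ as the anchor, and let its edge represent, at the root, the edge between $x$ and $a$. Every node keeps all other edges that its original has to $B$. Suppose that a node $v$ does not yet represent some link of its original. Choose a link of the same signature with both ends in generic clusters, and let $y$ be its end on the side opposite to that of $v$. Add a new copy of the cluster of $y$ and join $v$ to the copy of $y$, in the direction of the links. The new edge represents the first link at $v$ and the second at the copy of $y$.

In the limit we obtain a tree in which every node has the profile of its original, and all edges increase rank. Working from the root, keep only $K$ children of any sort that has more than $K$, and discard the other subtrees. Profiles do not change. Every set in the tree has a member in the tree, because its original is a satellite or has two members outside $B$. Moreover, since $K\ge2$, a copy of a non-satellite set has two members in the tree unless the anchor is one of its members.

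Next we redirect to hubs the edges between nodes and $B$. For a node $v$ and a kind, let $E$ be the set of members of $v$ in $B$ of that kind. If $E\subseteq Z$, do nothing. Otherwise the first $M$ elements of the kind precede an element of $E$ in the list, so their ranks are below $\rk(v)$. Replace $E$ by any $[\,|E|\,]$ of them. There are at least $M$ ways to do so, since $1\le[\,|E|\,]<M$. Treat the containers of $v$ in $B$ in the same way, using the last $M$ elements. Profiles of nodes do not change, and edges still increase rank. By genericity, and because kinds are preserved, hubs receive only neighbours of open sorts.

We must make the choices so that distinct sets do not have the same members. Suppose that two of them do. Neither has the anchor as a member, and they have at most one common neighbour in the tree. So they are copies of distinct satellites of one element, and their only member in the tree is a copy $v$ of that element. The node $v$ has at most $K|T|+1=M$ containers in the tree. Among its copied satellites, those whose members were not redirected differ as they do in $H$. Each of the others has at least $M$ possible collections of members, so we can choose these one after another to be all different. This proves both claims. The first shows that the frame is viable.

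\smallskip\noindent\emph{The trunk.}
Start with a finite set $F$ containing $B$ and the non-generic clusters. For each hub with $n$ neighbours of some sort, include $[n]$ of them. Whenever we include an element outside $B$, we include its whole cluster. Thus a satellite in $F$ always has all its members in $F$.

Now go through the ranks $\ell\ge1$ in decreasing order. For each non-satellite set in $F$ of rank $\ell$, including those in $B$, add a member of rank $\ell-1$ and two members outside $B$ (all of them if there are fewer). For any two such sets, add an element that is a member of exactly one. All non-satellites added at this stage have rank below $\ell$. So the final set $F$ is finite, and every non-satellite set in it of positive rank has been treated. In particular:
\begin{equation}\label{eq:two}
\text{a set in $F$ with a member outside $F$ has two members in $F\setminus B$.}
\end{equation}

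We check that two distinct sets in $F$ differ in their members within $F$. If their ranks differ, the one with the larger rank $\ell$ has a member in $F$ of rank $\ell-1$, and the other has none. Two non-satellites of equal rank were separated explicitly. If one set is a satellite, then either both have all their members in $F$, or \eqref{eq:two} separates them. Hence $F$ is a zoned membership graph.

For $x\in F\setminus Z$, let $e_x(\alpha)$ be the truncated number of neighbours of sort $\alpha$ outside $F$. For hubs let $e_x=0$. The neighbours outside $F$ lie in generic clusters disjoint from $F$, so the second claim gives (T1). Condition (T2) holds by the choice of $e$ and of the initial $F$. Condition (T3) follows from \eqref{eq:two}. Condition (T4) holds because $F$ contains all elements whose type is outside $J$.
\qed\end{proof}

\subsection{Correctness of Step 3}

The next lemma is a version of Baranyai's theorem with several parts. Its proof is the flow argument of \cite{Bar,BS}.

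\begin{lemma}\label{le:bar}
Let $X$ be a finite set of indices $x$, each with a type and a vector $k(x)$ such that $0\le k_p(x)\le n_p$. Suppose that each vector $k$ belongs to at most $\beta(k)$ indices. Then there are pairwise distinct sets $E_x\subseteq V$ with size vectors $k(x)$ that have the following property. If $a,b$ are integers with
\[
a\,n_p\le\sum_{\tp(x)=\tau}k_p(x)\le b\,n_p,
\]
then every $v\in V_p$ has $\tau$-degree between $a$ and $b$.
\end{lemma}

\begin{proof}
Start with empty sets $E_x$ and distribute the elements of $V$ one at a time. Let $r_p$ be the number of elements of $V_p$ not yet distributed, and let $h_p(x)=k_p(x)-|E_x\cap V_p|$. A \emph{group} consists of all indices with the same $E_x$ and the same $h(x)$. We maintain three invariants, which hold initially:
\begin{enumerate}
\item $0\le h_p(x)\le r_p$;
\item a group with vector $h$ has at most $\prod_p\binom{r_p}{h_p}$ indices;
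\item $a\,r_p\le\sum_{\tp(x)=\tau}h_p(x)\le b\,r_p$ for all $p,\tau,a,b$ as in the statement.
\end{enumerate}
To distribute $v\in V_p$, put $f(x)=h_p(x)/r_p$. Regard $x$ as an edge from its type to its group that carries flow $f(x)$, and join a source to all types and all groups to a sink. By the integrality theorem for flows with lower and upper bounds, we can round each $f(x)$ up or down so that the sum over each type and over each group is also rounded up or down. Put $v$ in $E_x$ when $f(x)$ is rounded to $1$.

Invariant~1 is preserved because the values $0$ and $1$ do not change. Each new group consists either of the indices of an old group that received $v$, or of those that did not. Let the old group have $t\le\gamma\binom{r_p}{h_p}$ indices, where $\gamma$ is the product over the other parts. The sizes of the two new groups are at most
\[
\Bigl\lceil t\,\frac{h_p}{r_p}\Bigr\rceil\le\gamma\binom{r_p-1}{h_p-1}
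\quad\text{and}\quad
\Bigl\lceil t\,\frac{r_p-h_p}{r_p}\Bigr\rceil\le\gamma\binom{r_p-1}{h_p}.
\]
This gives invariant~2. Let $S$ be the sum in invariant~3. The $\tau$-degree of $v$ is a rounding of $S/r_p$, so it lies between $a$ and $b$. The new sum is a rounding of $S(r_p-1)/r_p$, so it lies between $a(r_p-1)$ and $b(r_p-1)$.

At the end all $h(x)$ are zero and every group has one index. Hence the sets are distinct and have the required sizes.
\qed\end{proof}

\begin{lemma}\label{le:psi}
\begin{enumerate}
\item The census $m$ of a minimal family satisfies $\Psi(n,m)$.
\item If $\Psi(n,m)$ holds, then some regular family has census $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $m_{\tau,I}$ count the subsets of type $\tau$ with size vector in $I$. Condition (C1) is immediate, and (C3) follows by summing the $\tau$-degrees over $V_p$. For boxes that are not roomy, (C2) holds because the subsets are distinct.

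By minimality, each subset $x$ of type $\tau$ contains a \emph{critical} element, meaning one of $\tau$-degree at most $K$. Otherwise $x$ could be removed. Fix $I$, $\tau$ and $p$, and count the subsets of type $\tau$ with size vector in $I$ that contain a critical element of $V_p$. If $p$ is proper, there are at most $Kn_p$. If $I_p=\{0\}$, there are none. If $I_p=\{n_p\}$, a critical element of $V_p$ belongs to all of them, so there are at most $K$. Summing over $\tau$ and $p$ gives $\sum_\tau m_{\tau,I}\le K|T||P|\,b(I)=L\,b(I)$.

2. We first show that $\beta(k)\ge L\,b(I)$ for every $k$ in a roomy box $I$. We have $b(I)=n_p$ for some large proper part $p$, and $\binom{n_p}{k_p}\ge n_p$. If another large part $q$ is proper, it contributes a factor of at least $n_q\ge L$. Otherwise $2\le k_p\le n_p-2$, and then $\binom{n_p}{k_p}\ge n_p(n_p-1)/2\ge Ln_p$.

Take $m_{\tau,I}$ indices of type $\tau$ for each box $I$. We choose their size vectors in their boxes, separately for each $p$ and $\tau$. If $g_p(\tau)=K$, take the maximal sizes. By (C3) their sum is at least $Kn_p$. If $g_p(\tau)<K$, start from the minimal sizes and raise them by one unit at a time until their sum is $g_p(\tau)n_p$, which is possible by (C3). By (C2) and the preceding paragraph, each vector $k$ is used at most $\beta(k)$ times. Lemma~\ref{le:bar} gives a regular family, and its census is $m$ by (C1).
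\qed\end{proof}

\begin{lemma}\label{le:vass}
A specification has a finite solution if and only if its VASS has an accepting run.
\end{lemma}

\begin{proof}
Let $N_s(V)$ be the number of subsets of $V$ of shape $s$. If $y\notin V$ has class $c_0$, then
\begin{equation}\label{eq:slots}
N_s(V\cup\{y\})=N_s(V)+\sum_{s':\ s'\oplus c_0=s}N_{s'}(V).
\end{equation}

Suppose that there is a finite solution. Give each element the class determined by its profile, and list the elements so that members precede their containers. At the start, create the atoms, and the empty set if it is present. Then run one round for each element $y$ in the list, and let $V$ consist of the elements before $y$. We execute $\mathsf{restore}$ and the loop of instruction~5 as often as possible. By \eqref{eq:slots}, each round then begins with $\Slot_s=N_s(V)$ and with all primed counters zero. The token of $y$ is in $\New_{c_0}$, because all members of $y$ have been processed. We also maintain that each $v\in V$ has a token in $\Old_{c,w}$, where $c$ is its class and $w$ gives the truncated numbers of its containers created so far.

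Consider the sets whose last member is $y$. Removing $y$ from them gives a family $X$ of distinct subsets of $V$. Put $v\in V$ in the part $(c,w,g)$, where $g$ gives its truncated degrees in $X$. Then $X$ is regular. Choose a minimal subfamily $X_0$. By Lemma~\ref{le:psi}, instruction~2 can use its census. If $x\in X\setminus X_0$ has type $\tau$ and $v\in x$, then the $\tau$-degrees of $v$ in $X_0$ and in $X$ are different but have the same truncation. So $v$ has at least $K$ containers of type $\tau$. The shape of $x$ is therefore saturated for $\tau$, and instruction~3 can create the set. There are enough tokens in $\Slot_s$ because the subsets in $X$ are distinct. After the last round, every element of class $(\tau,u)$ has its token in $\Old_{(\tau,u),u}$, and the end of the run can empty all counters.

Conversely, take an accepting run. We build a graph along it. Each increment of $\New_{(\tau,u)}$ creates an element of type $\tau$, to which we assign the class $(\tau,u)$. We identify this element with its token. Elements created at the start have no members. In a round, let $y$ be the element removed by instruction~1, which instruction~4 puts in $\Old_{c_0,w_0}$. Let $V$ consist of the elements so processed in earlier rounds.

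At the beginning of each round,
\begin{equation}\label{eq:inv}
\Slot_s+\Slot'_s\le N_s(V)\quad\text{for all }s.
\end{equation}
Indeed, this holds in the first round, and only the loop of instruction~5 changes these sums. That loop never increments an unprimed counter, so it chooses each $s$ at most $N_s(V)$ times. Thus \eqref{eq:slots} gives \eqref{eq:inv} for the next round.

The tokens moved from the counters $\Old$ by instruction~2 are distinct elements of $V$. They form disjoint parts of sizes $n_p$. Lemma~\ref{le:psi} gives a regular family with census $m$ on the union of these parts. Assign its subsets to the calls of $\mathsf{create}$ in instruction~2, matching types and shapes. By \eqref{eq:inv}, the whole round makes at most $N_s(V)$ calls with shape $s$. Hence each call in instruction~3 can be assigned a subset of $V$ of its shape that has not yet been used in this round. The element created by a call gets as members $y$ and the elements of the assigned subset.

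Since the run is accepting, every element is processed, and this happens after its members are processed. So the graph is finite and acyclic. Sets created in the same round differ in their members by construction. Sets created in different rounds have different last members, and at most one set is empty. We have a membership graph, and its numbers of elements satisfy $\Phi_\emptyset$.

Finally, consider an element of assigned class $(\tau,u)$. The truncated numbers of its members are those that were checked against $\Pi$ when it was created. The index $w$ of its counter gives the truncated numbers of its containers, omitting those created by instruction~3 in rounds after its own. The omitted containers have types $\sigma$ with $u(\sigma)=K$. At the end $w=u$, so the truncated numbers of all its containers are also given by $u$. Its profile is therefore in $\Pi$.
\qed\end{proof}

\begin{theorem}[Soundness and Completeness]\label{th:correct}
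The algorithm answers yes if and only if $\Ont$ has a model of the required kind.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:step1}, such a model exists exactly when $\Sigma(\Ont)$ has a solution. By Lemmas~\ref{le:glue} and~\ref{le:cut}, this holds exactly when a specification produced by Step~2 has a finite solution. Now apply Lemma~\ref{le:vass}.
\qed\end{proof}

\section{Complexity}\label{sec:compl}

Theorems~\ref{th:term} and~\ref{th:correct}, together with (R1), give the upper bounds of Theorem~\ref{th:main}. The next theorem and (R1) give the lower bounds and complete its proof.

\begin{theorem}[Hardness]\label{th:hard}
From a VASS whose transitions change at most one counter, by one unit, we can compute in polynomial time an ontology of the restricted form in Theorem~\ref{th:main} with the following properties. If the ontology has a model, the VASS has an accepting run. If the VASS has an accepting run, the ontology has a finite transitive model.
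\end{theorem}

\begin{proof}
Let $q_0$ and $q_f$ be the initial and final states. Take a concept name $\cn{Start}$ and a name $B_t$ for each transition $t$. Declare them pairwise disjoint and let $\cn{Step}$ be their union. Let $\cn{At}_q$ be the union of the $B_t$ such that $t$ ends in $q$, together with $\cn{Start}$ if $q=q_0$. Let $\cn{Inc}_i$ and $\cn{Dec}_i$ be the unions of the $B_t$ that increment and decrement counter $i$. Add the axioms
\[
\begin{array}{l}
\cn{start}\eqm\cn{Start},\qquad({=}1\,\has.\top)(\cn{start}),\\[2pt]
B_t\sqsubseteq\exists\has.\cn{At}_q\quad\text{for each transition $t$ that begins in $q$},\\[2pt]
\cn{Step}\sqsubseteq{\le}1\,\rin.\cn{Step}\sqcap(\cn{At}_{q_f}\sqcup\exists\rin.\cn{Step}),\\[2pt]
\cn{Inc}_i\sqsubseteq{=}1\,\rin.\cn{Token}_i,\qquad\cn{Dec}_i\sqsubseteq{=}1\,\has.\cn{Token}_i,\\[2pt]
\cn{Token}_i\sqsubseteq{=}1\,\has.\cn{Inc}_i\sqcap{=}1\,\rin.\cn{Dec}_i.
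\end{array}
\]

In a model, $\cn{Start}$ has exactly one element $s_0$. Every other step has a step as a member, so by well-foundedness it is reached from $s_0$ by a chain of steps. Every step belongs to at most one step, and the level is finite. Hence the steps form a single chain $s_0\in\dots\in s_n$, with no other memberships among them. This chain spells a path of transitions from $q_0$ to $q_f$. The instances of $\cn{Token}_i$ give a bijection between the increments and the decrements of counter $i$. If $s_h$ is matched with $s_j$, then $s_h\in z\in s_j$ for some $z$, so $h<j$. Therefore no counter becomes negative and all counters end at zero.

Conversely, take an accepting run $t_1,\dots,t_n$, and match the decrements bijectively with earlier increments of the same counters. Take atomic objects $s_0$, $\bullet$ and $\circ$. For $j\ge1$, let $s_j$ have the members $s_{j-1}$ and $\bullet$. If $t_j$ is a decrement of counter $i$ matched with $t_h$, give $s_j$ the further member $\{s_h,\circ\}$, and put this member in $\cn{Token}_i$. Put $s_j$ in $B_{t_j}$, and interpret both $\cn{start}$ and $\cn{Start}$ by $\{s_0\}$. All these objects are distinct, and they form a finite transitive model.
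\qed\end{proof}

The high complexity is due to the membership role. Without it, the Mbox can be eliminated by trying all equalities and orderings of its individuals.

\begin{proposition}\label{pr:exp}
Consistency in $\mathcal{ALCQM}$ and in $\mathcal{SHIQM}$ is ExpTime-complete.
\end{proposition}

\begin{proof}
Let the Mbox consist of $a_i\eqm A_i$ for $1\le i\le k$. For a map $\rho$ from $\{1,\dots,k\}$ to itself, obtain $\Ont_\rho$ by replacing the Mbox with the following axioms, where the $z_{ij}$ are new individuals:
\[
\begin{array}{ll}
a_i=a_j,\quad A_i\equiv A_j&\text{if }\rho(i)=\rho(j),\\
a_i\ne a_j,\quad((A_i\sqcap\neg A_j)\sqcup(A_j\sqcap\neg A_i))(z_{ij})\quad&\text{if }\rho(i)\ne\rho(j),\\
\neg A_j(a_i)&\text{if }\rho(i)\ge\rho(j).
\end{array}
\]
Given a model $\I$ of $\Ont$, number the distinct sets $a_i^\I$ so that members precede their containers. For the resulting $\rho$, the model extends to a model of $\Ont_\rho$.

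Conversely, take a countable first-order model $\I$ of some $\Ont_\rho$. Declare each $a_i^\I$ to be a set whose members are the elements of $A_i^\I$, and declare all other elements to be atoms. This is a membership graph with chains of length at most $k$. Lemma~\ref{le:collapse} turns it into a model of $\Ont$.

There are $k^k$ maps $\rho$, and consistency in $\mathcal{SHIQ}$ is in ExpTime \cite{Tobies}. Hardness is inherited from $\mathcal{ALC}$.
\qed\end{proof}

This proof shows that a consistent $\mathcal{SHIQM}$ ontology with $k$ Mbox axioms has a model of level at most $k$. With the membership role, no primitive recursive function of the size of the ontology bounds the level needed. Indeed, in Theorem~\ref{th:hard} a model of level $N$ gives a run of length at most $N$, so such a bound would contradict (R1).

\section{Conclusions and Future Work}\label{sec:concl}

We have extended the decidability theorem for $\mathcal{ALCQM}$ to $\SR$ with a membership role, and shown that the resulting problem is Ackermann-complete. Our proof uses two restrictions. The restriction on the Rbox lets us build the membership relation independently of the other roles. We do not know whether decidability survives if, for example, a role may be declared disjoint from $\rin$. The finite number of levels, which is part of the semantics of \cite{MRS14}, is used in Lemma~\ref{le:cut}. We leave open the case of arbitrary well-founded domains. For applications, it would be useful to identify fragments with a membership role that have elementary complexity.

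\appendix
\section{Omitted Proofs}

\noindent\textbf{Proof of Lemma~\ref{le:spectrum}.}
We combine the colouring and counting technique of \cite{PH} with the circular choice of witnesses of \cite{GKV}.

The requirements on a model of $\Ont_b$ have four forms:
\begin{itemize}
\item conditions on the numbers of elements of each type, which come from nominals, the universal role and non-emptiness of the domain;
\item conditions on the \emph{extended type} of an element, which consists of its type and the roles that relate it to itself;
\item conditions on the roles between two distinct elements, which hold when there are no such roles;
\item number restrictions.
\end{itemize}
The \emph{label} of a pair $(x,y)$ with $x\ne y$ consists of both extended types and the roles, including inverses, from $x$ to $y$. The pair is \emph{harmless} if $x$ is not counted by any at-most restriction that applies to $y$. This depends only on the label.

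Let $D$ be one plus the sum of the numbers in $\Ont_b$. In a model, choose for each $x$ a set $\nb(x)$ of at most $D$ other elements. It is to contain all other elements counted by the at-most restrictions that apply to $x$, and enough witnesses for the at-least restrictions. Call $x$ \emph{rare} if fewer than $3D$ elements have its extended type. Call two elements \emph{partners} if they can be named $x,y$ so that $y\in\nb(x)$, and either $x\in\nb(y)$ or $x$ is rare.

The number of rare elements, and hence the number of partners of an element, has an exponential bound. With exponentially many colours we can therefore give each rare element its own colour, and give different colours to distinct elements that are partners or have a common partner. Let the colour also record the extended type and whether the element is rare. The \emph{star} with centre $x$ consists of the colour of $x$ and one \emph{entry} for each $y$ that is in $\nb(x)$ or is a partner of $x$. The entry gives the label of $(x,y)$, the colour of $y$, and whether $y$ is a partner.

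The numbers of elements with each star, taken in $\mathbb N\cup\{\infty\}$, satisfy the following conditions, which concern only the stars in use.
\begin{enumerate}
\item The labels in a star agree with its colours. Its centre and labels satisfy the axioms, with number restrictions evaluated on the entries and the loops of the centre. Every non-partner entry is harmless.
\item In a star, the centre and the entries that are partners or rare have pairwise different colours. A rare centre has only partner entries. Any other centre has at most $D$ non-rare entries.
\item Each rare colour mentioned in a star is the colour of exactly one element. For each non-rare entry, at least $3D$ non-rare elements have the extended type of its far end.
\item For every label and pair of colours, the number of partner entries with these data equals the number with the reversed data.
\item The conditions of $\Ont_b$ on the numbers of elements of each type hold.
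\end{enumerate}

Conversely, suppose that some numbers satisfy these conditions, and create that many elements with each star. Join the partner entries using bijections given by condition~4. Join each remaining rare entry to the unique element of its colour. Divide the non-rare elements into three groups, numbered modulo $3$, so that each group has at least $D$ elements of every extended type required by condition~3. An element of group $i$ fills its remaining entries with distinct elements of group $i+1$ that have the right extended types and are not its partners. Condition~2 shows that this is possible and that no pair receives two labels. Put no roles between the other pairs. Each element has the neighbours listed in its star, and no other neighbour is counted by its at-most restrictions. So we have a model of $\Ont_b$.

Finally, take a disjunction over the sets of stars that are used and that are used infinitely often. In each case the conditions become linear, and the number of elements of a type is a sum of numbers of stars. Quantifying the latter existentially gives the required formula, in elementary time.
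\qed

\end{document}
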